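\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{A Dichotomy for Approximately Satisfying Closed Constraints on Market Clearing Prices, with Applications to Paths and Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the side constraints that can be added to the market clearing price problem. Fix a finite set of topologically closed relations on the nonnegative reals, each with an efficient approximate membership test. The task is to decide, up to an error $1/N$ in the constraints, whether some clearing price vector satisfies given constraints from this set. Both $N$ and the price range are written in unary. We show that this takes polynomial time if all the relations are preserved by the median, or all are preserved by one exponential mean $\lambda^{-1}\ln((e^{\lambda x}+e^{\lambda y})/2)$ with $\lambda\in[-\infty,\infty]$. In every other case the task is NP-hard, even for a constant error. The value $\lambda=-\infty$ gives the lattice-linear predicates, and $\lambda=0$ gives the convex ones. The relations need not be piecewise linear or algebraic. For shortest paths with difference constraints, in the same approximate setting, only the lattice-linear case avoids NP-hardness. For stable matchings with exact constraints on regrets, only meet, join and median do. We also show that a fixed set of piecewise linear, lattice-linear constraints makes the exact price problem NP-complete.
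\end{abstract}

\section{Introduction}
We study which constraints keep three classical problems tractable: stable marriage, shortest paths and market clearing prices. Garg \cite{garg} solves all three with one algorithm, $LLP$, and shows that it accepts any additional {\em lattice-linear} constraints, that is, constraints preserved by the componentwise minimum. His paper ends by asking whether efficient methods exist for other predicates. Some do. Clearing prices form a polyhedron, so linear programming handles linear constraints on them. Unrestricted constraints, however, encode satisfiability, as Streit and Garg \cite{streit} show for minimum cuts. Is there a complete list of the constraints that can be handled?

In this paper, we give such a list for all topologically closed constraints. The bound on the number of steps of $LLP$ is polynomial in the range of the variables divided by the step size. We use the same standard: the range and the accuracy are given in unary. For real $\lambda\neq0$, define the {\em exponential mean}
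\[
E_\lambda(x,y)=\frac1\lambda\ln\frac{e^{\lambda x}+e^{\lambda y}}2 ,
\]
and let $E_0(x,y)=(x+y)/2$, $E_{-\infty}=\min$ and $E_{\infty}=\max$. Our main theorem says that a family of closed constraints on prices is NP-hard unless it is preserved by the median or by one of the $E_\lambda$. In the latter cases there is a polynomial time algorithm, provided that the family is finite and approximate membership can be tested efficiently. Lattice-linearity is thus one end of a one-parameter family of notions of convexity. The intermediate members also arise in markets. A bound on a market share under logit demand is linear in the exponentials of the prices.

We note that classifications of this kind are known for Boolean variables \cite{schaefer} and for finite domains \cite{bulatov,zhuk}. Over the numbers, they are known for relations definable from the order of the rationals \cite{kara} or of the integers \cite{discrete}. The closest results start from a much richer base than ours. Bodirsky, Jonsson and von Oertzen \cite{essential} show that semialgebraic extensions of linear programming are NP-hard unless they are essentially convex. Jonsson and Thapper \cite{thapper} classify the semilinear extensions of addition. Bodirsky and Mamino \cite{tropical,median} show that the semilinear relations preserved by the maximum, and those preserved by the median, become NP-hard when any other semilinear relation is added. In each of these results the base already singles out one kind of convexity. Clearing prices supply only difference constraints, which are compatible with every kind, so the possible kinds have to be found. To our knowledge, the extensions of difference constraints over the reals had not been classified even for closed piecewise linear relations. The cited results concern exact satisfiability and allow strict inequalities, so ours does not formally contain them.

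The proof has three steps. The first step is to consider all operations that preserve both the given constraints and the difference constraints. If they all preserve a set of two numbers, then Post's theorem \cite{post} leads to the minimum, the maximum, the median, or a hardness gadget. The second step is to show that otherwise one of the operations is a symmetric mean of two numbers. The third and main step is to obtain an exponential mean from an arbitrary symmetric mean by compositions and limits. We study the infinitesimal motions that these compositions can perform. They form a convex cone, and a fixed point argument finds in this cone the generator of an exponential mean.

We get the following outcomes. First, we obtain the dichotomy for market clearing prices stated above. Second, we obtain dichotomies for the other two problems of \cite{garg}. For shortest paths with difference constraints, every closed constraint that is not lattice-linear causes NP-hardness. For stable matchings, exact constraints on regrets cause NP-hardness unless they are all preserved by meet, by join or by median. Third, we show that the error cannot be dropped. Three piecewise linear lattice-linear relations make the exact price problem NP-complete.

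Section \ref{sec:means} states the classification and carries out the first two steps, and Section \ref{sec:exp} carries out the third. Section \ref{sec:alg} gives the algorithms. Sections \ref{sec:smp}, \ref{sec:sp} and \ref{sec:price} treat stable matchings, shortest paths and prices. Section \ref{sec:exact} considers exact solutions, and Section \ref{sec:conc} lists open problems.

\section{Means and Constraint Languages}
\label{sec:means}
A {\em relation} is a closed subset of $\RR_{\ge0}^k$ for some $k$, and a {\em language} $\Gamma$ is a set of relations. A {\em $\Gamma$-constraint} requires a tuple of variables to lie in a relation of $\Gamma$. A {\em difference constraint} has the form $x-y\le c$, $x\le c$ or $x\ge c$, with $c$ rational. A {\em system} is a finite set of constraints of these two types on nonnegative variables.

Distances are measured in the maximum norm. An {\em $\eps$-solution} of a system satisfies the difference constraints exactly, and places the tuple of each $\Gamma$-constraint within distance $\eps$ of its relation.

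\begin{definition}[Mean]
A {\em mean} is a monotone function $f:\RR^r\to\RR$ with $f(0,\ldots,0)=0$ and $f(x_1+t,\ldots,x_r+t)=f(x_1,\ldots,x_r)+t$ for all $t$. It {\em preserves} a set of vectors if applying it componentwise to any $r$ vectors of the set gives a vector of the set.
\end{definition}

A mean lies between the minimum and the maximum of its arguments, is $1$-Lipschitz, and preserves every difference constraint. Let $\M$ be the set of all means that preserve every relation of $\Gamma$. It contains the projections and is closed under composition. Since relations are closed, $\M$ is also closed under pointwise limits. By the Arzel\`a--Ascoli theorem, every sequence in $\M$ of a fixed arity has a subsequence that converges locally uniformly. We use these facts without further comment.

We now give some examples. Each $E_\lambda$ is a mean, and so is the median $\med$ of three numbers. A relation is lattice-linear iff $E_{-\infty}$ preserves it \cite[Lemma 1]{garg}. For real $\lambda\ne0$, the mean $E_\lambda$ preserves a relation iff the relation is convex in the coordinates $e^{\lambda x_i}$.

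The relation $z=E_\lambda(x,y)$ is preserved by $E_\lambda$. With $e=E_\lambda(0,1)$, it contains $(0,1,e)$, $(1,0,e)$ and all $(t,t,t)$. These points show that it is preserved by no other exponential mean and not by the median. For real $\lambda<0$, it says that one of three items has a logit share of exactly one third. The relation $\{(0,1),(1,0)\}$ is preserved by the median and by no exponential mean. Hence none of these means can be omitted from the theorem below.

\begin{definition}[Gadget]
A {\em gadget} for $\Gamma$ is a system with an upper bound on every variable and with three designated variables, such that for some $\delta,\eps>0$:
(1) each of $(\delta,0,0)$, $(0,\delta,0)$, $(0,0,\delta)$ is the designated triple of a solution, and
(2) the designated triple of every $\eps$-solution is within $\delta/3$ of one of these three points.
\end{definition}

\begin{theorem}\label{thm:main}
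For every set $\Gamma$ of closed relations, exactly one of the following holds.\\
(a) $\M$ contains $\med$ or some $E_\lambda$ with $\lambda\in[-\infty,\infty]$.\\
(b) There is a gadget for $\Gamma$.
\end{theorem}

The first lemma is a compact version of the standard indicator construction \cite{jeavons}.

\begin{lemma}\label{lem:gadget}
Suppose that for some $\delta>0$ every ternary mean in $\M$ agrees with a projection on $\{0,\delta\}^3$. Then there is a gadget for $\Gamma$.
\end{lemma}
\begin{proof}
Take a variable $X_p\in[0,\lceil\max_i p_i\rceil]$ for every $p\in\RR^3_{\ge0}$. For $i=1,2,3$, consider the assignment $X_p=p_i$. Impose every difference constraint and every $\Gamma$-constraint that all three assignments satisfy. Designate the variables indexed by $(\delta,0,0)$, $(0,\delta,0)$ and $(0,0,\delta)$. The three assignments give property (1).

Every solution of this infinite set of constraints satisfies $X_{(0,0,0)}=0$ and $X_p-X_q\le\max_i(p_i-q_i)$. Hence $p\mapsto X_p$ extends by translation to a mean. This mean preserves $\Gamma$, so the designated triple is one of the three points in (1).

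Now consider the following closed subsets of the compact product of the ranges: a given difference constraint holds; a given $\Gamma$-constraint holds within $1/k$; the designated triple is at distance at least $\delta/3$ from all three points. Their intersection is empty, so finitely many of them have an empty intersection. The finitely many constraints involved, with the ranges of their variables and of the designated variables, form a gadget.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\delta>0$.\\
(a) If some $u\in\M$ agrees with $\max$ on $\{0,\delta\}^2$, then $\max\in\M$. The same holds for $\min$.\\
(b) If some $f\in\M$ agrees with $\med$ on $\{0,\delta\}^3$, then $\med\in\M$.
\end{lemma}
\begin{proof}
(a) Let $x\le y$ and $s=\min(y,x+\delta)$. Then $u(x,y)\ge u(s-\delta,s)=s$, and likewise $u(y,x)\ge s$. Now take arbitrary $x,y$ and repeat the update $y:=u(x,y)$. The limit is a mean $w\in\M$. It satisfies $w(x,y)=x$ for $y\le x$, and $w(x,y)\ge\min(y,x+\delta)$ for $y\ge x$. Repeating $x:=w(x,y)$ gives $\max$ in the limit. The proof for $\min$ is dual.

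(b) Each of $f(y,x,x)$, $f(x,y,x)$ and $f(x,x,y)$ is within $\max(|x-y|-\delta,0)$ of $x$. Repeatedly replace the first argument of $f$ by the value of $f$, and take a limit $f_1\in\M$. Then $f_1(y,x,x)=x$, and $f_1$ still agrees with $\med$ on $\{0,\delta\}^3$. Do the same with the second argument of $f_1$ to get $f_2$, and with the third argument of $f_2$ to get $f_3$. Each round keeps the identities already obtained, so $f_3$ returns $x$ whenever two of its arguments equal $x$. By monotonicity, $f_3=\med$.
\end{proof}

The induction in the next proof is the one used for cyclic terms in \cite{barto}.

\begin{lemma}\label{lem:sym}
Suppose that no set $\{0,\delta\}$ with $\delta>0$ is preserved by all of $\M$. Then $\M$ contains a binary mean $f$ with $f(x,y)=f(y,x)$ for all $x,y$.
\end{lemma}
\begin{proof}
Every compact subset of $\RR$ preserved by $\M$ is an interval. Indeed, if it had a gap with end points $s<t$, then $\M$ would preserve its intersection $\{s,t\}$ with $[s,t]$, and hence also $\{0,t-s\}$.

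Fix $x,y$, and let $Q$ be the set of pairs $(u(x,y),u(y,x))$ for binary $u\in\M$. The set $Q$ is compact and is preserved by $\M$. So are its projection on the first coordinate and the fibers of this projection. These are therefore intervals, and $Q$ is connected. Since $Q$ contains $(x,y)$ and $(y,x)$, it meets the diagonal. Thus some mean in $\M$ is symmetric at the given pair.

Suppose $u\in\M$ is symmetric at finitely many pairs, and let $(x,y)$ be one more. Choose $w\in\M$ symmetric at $(u(x,y),u(y,x))$. Then $(s,t)\mapsto w(u(s,t),u(t,s))$ is symmetric at the new pair and at the old ones. Enumerate the rational pairs and take a limit.
\end{proof}

The remaining ingredient is proved in Section \ref{sec:exp}.

\begin{theorem}\label{thm:exp}
If $\M$ contains a symmetric binary mean, then it contains $E_\lambda$ for some $\lambda\in[-\infty,\infty]$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
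If $\M$ preserves no set $\{0,\delta\}$, then (a) follows from Lemma \ref{lem:sym} and Theorem \ref{thm:exp}. Otherwise, the restrictions of $\M$ to such a set form a clone of monotone idempotent Boolean functions. By Post's theorem \cite{post}, an idempotent Boolean clone consists of projections, or contains conjunction, disjunction, majority or ternary parity. Parity is not monotone. Hence Lemma \ref{lem:gadget} gives (b) or Lemma \ref{lem:local} gives (a).

Suppose both hold. The mean in (a) preserves the solution set of the gadget. If it is $\min$, $\max$ or $\med$, we get a solution with designated triple $(0,0,0)$ or $(\delta,\delta,\delta)$. If it is $E_\lambda$ with $\lambda$ real, the solution set is connected. Both contradict the definition of a gadget.
\end{proof}

\section{From Symmetric Means to Exponential Means}
\label{sec:exp}
In this section, we prove Theorem \ref{thm:exp}. It is classical that the $E_\lambda$ with real $\lambda$ are the only quasi-arithmetic means that commute with translations \cite{nagumo}. That result rests on an associativity axiom. Our mean need not satisfy any such axiom, and need not be differentiable.

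Let $f\in\M$ be symmetric. Throughout the section we assume that neither $\min$ nor $\max$ is in $\M$, since otherwise there is nothing to prove. Put $m(g)=f(0,g)$. Symmetry gives $m(-g)=m(g)-g$. By Lemma \ref{lem:local}(a), $0<m(g)<g$ for all $g>0$.

\begin{lemma}\label{lem:chain}
(a) There is $\eta>0$ such that $\eta|g|\le|m(g)|\le(1-\eta)|g|$ for $|g|\le1$.\\
(b) Let $\lambda$ be real and $D>0$. If some $u\in\M$ agrees with $E_\lambda$ whenever $|x-y|<D$, then $E_\lambda\in\M$.
\end{lemma}
\begin{proof}
Let $p,q\in R\in\Gamma$ and $h>0$. We first build a chain $p=p_0,\ldots,p_n=q$ in $R$, monotone in each coordinate, with steps of length at most $h$ and with $n\le 2\|q-p\|_1/h+1$. Start from $p,q$, and repeatedly insert the value of $f$ between consecutive points. A gap $g$ in a coordinate splits into $m(g)$ and $g-m(g)$. The larger of these is a continuous nondecreasing function that is less than $g$, so the gaps tend to zero. Once all steps are at most $h/2$, drop points until every step but the last has length in $[h/2,h]$ and the last has length at most $h$. The bound on $n$ holds because the $\ell_1$ lengths of the steps add up to $\|q-p\|_1$.

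(a) If the claim fails, then by continuity $m(h)/h$ tends to $1$ or to $0$ along a sequence $h\downarrow0$. Suppose it tends to $1$, and put $\theta=h-m(h)$. Since $g-m(g)$ is nondecreasing, $f(x,y)\ge\max(x,y)-\theta$ whenever $|x-y|\le h$. Replace the chain by $f(p_0,p_1),\ldots,f(p_{n-1},p_n)$. Its steps are still at most $h$. After $n$ such rounds, one point of $R$ remains, and it is within $n\theta$ of $\max(p,q)$. As $n\theta\to0$, we get $\max(p,q)\in R$. Thus $\max\in\M$, a contradiction. The other case gives $\min\in\M$.

(b) Take a chain with $n$ even, repeating a point if needed. Keep its ends fixed, and repeatedly replace all inner points $p_i$ by $E_\lambda(p_{i-1},p_{i+1})$. In the coordinates $e^{\lambda x}$ (or $x$, if $\lambda=0$) this is ordinary averaging, and each new step is an average of old steps. All points stay in the box spanned by $p$ and $q$. So, if $h$ is small, the two arguments always differ by less than $D$, and all points stay in $R$. In these coordinates the chain converges to an arithmetic progression. Its middle point is $E_\lambda(p,q)$, which therefore lies in $R$.
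\end{proof}

A binary mean has the form $u(x,y)=x+\phi(y-x)$, where $\phi(g)=u(0,g)$. We view $\phi(g)$ as the distance that $x$ moves towards a target at signed distance $g$. Let $\B$ be the set of these functions for $u\in\M$. They are nondecreasing and $1$-Lipschitz, and they vanish at $0$. If $\phi,\sigma\in\B$ come from $u$ and $w$, then $\B$ contains $\phi\circ\sigma$ and the functions
\begin{align*}
\bar\phi(g)&=g+\phi(-g),\\
(\sigma\oplus\phi)(g)&=\sigma(g)+\phi(g-\sigma(g)).
\end{align*}
They come from $u(x,w(x,y))$, $u(y,x)$ and $u(w(x,y),y)$, respectively. We write $\phi^n$ for the $n$-fold composition.

Fix $D\in(0,1]$, to be chosen later, and let $I=(-D,D)$.

\begin{definition}[Velocity]
A {\em velocity} is a nondecreasing function $v:I\to\RR$ with $v(0)=0$ such that $\phi_k/\eps_k\to v$ almost everywhere, for some $\phi_k\in\B$ and positive $\eps_k\to0$. Its two {\em sides} are $a(g)=v(g)$ and $b(g)=-v(-g)$ for $0<g<D$. It is {\em proper} if both sides are positive everywhere.
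\end{definition}

By monotonicity, $\phi_k(g_k)/\eps_k\to v(g)$ whenever $g_k\to g$ and $v$ is continuous at $g$. Let $\V$ be the set of velocities. It is closed under multiplication by positive numbers. It also contains every finite pointwise limit of its members, by a diagonal argument in the metric of convergence in measure.

A proper velocity defines a {\em flow} $\pi_t:I\to I$, in which the target moves towards $x$ according to $\dot g=v(-g)$. Precisely, for $g>0$, we let $\pi_t(g)$ be the number $s\in[0,g]$ with $\int_s^g dr/b(r)=t$, or $0$ if there is none. We define $-\pi_t(-g)$ in the same way with $a$ in place of $b$. The map $\pi_t$ is injective where it is nonzero, and $\pi_t\to0$ as $t\to\infty$.

Parts (a) and (b) below follow the usual product formula argument for generators of semigroups \cite{trotter}.

\begin{lemma}\label{lem:vel}
(a) For every $v\in\V$ and all positive $t_k\to0$, there are $\sigma_k\in\B$ with $\sigma_k/t_k\to v$ almost everywhere. Moreover, $\V$ is closed under addition.\\
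(b) If $v$ is proper, each $\pi_t$ is the restriction of a member of $\B$.\\
(c) No velocity has one side positive everywhere and the other side identically zero.\\
(d) There is a proper velocity.
\end{lemma}
\begin{proof}
(a) Let $\phi_k/\eps_k\to v$. By thinning this sequence, we may assume $\eps_k/t_k\to0$. Put $n_k=\lfloor t_k/\eps_k\rfloor$, and let $\sigma_k=\phi_k\oplus\cdots\oplus\phi_k$ with $n_k$ terms. For $g>0$, the value $\sigma_k(g)$ is a sum of $n_k$ moves, each between $\phi_k(g-n_k\phi_k(g))$ and $\phi_k(g)$. At a continuity point of $v$ we have $n_k\phi_k(g)\to0$, so $\sigma_k(g)/t_k\to v(g)$. The case $g<0$ is the same. If also $\sigma'_k/t_k\to w$, then $(\sigma_k\oplus\sigma'_k)/t_k\to v+w$ at all common continuity points.

(b) One application of $\bar\phi_k$ decreases a positive $g$ by $|\phi_k(-g)|$. Let $0<r<r'<D$ be continuity points of $b$. The number of applications needed to cross $[r,r']$, multiplied by $\eps_k$, lies between $(r'-r)/b(r')-o(1)$ and $(r'-r)/b(r)+o(1)$. Summing over a fine partition shows that $\eps_k$ times the number of applications needed to get from $g$ to below $s>0$ tends to $\int_s^g dr/b(r)$. Negative arguments behave in the same way with $a$. Hence $\bar\phi_k^{\lfloor t/\eps_k\rfloor}\to\pi_t$ on $I$, and a subsequence converges to a member of $\B$.

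(c) Suppose $a>0$ and $b=0$. The iterates in (b) then converge to $g$ for $0<g<D$, and to the flow for $-D<g<0$. Letting $t\to\infty$ gives a member of $\B$ equal to $\max(g,0)$ on $I$. By Lemma \ref{lem:local}(a), $\max\in\M$, a contradiction. The other case gives $\min\in\M$.

(d) Let $\eps_k=\max(m^k(1),|m^k(-1)|)$, which tends to $0$ by Lemma \ref{lem:chain}(a). By Helly's selection theorem, a subsequence of $m^k/\eps_k$ converges pointwise on $[-1,1]$ to a function $v$ with $v(1)=1$ or $v(-1)=-1$. Given $g\in(0,1]$, choose $j$ with $m^j(1)\le g$. Then $m^k(g)\ge m^{k+j}(1)\ge\eta^jm^k(1)$, so $v(g)\ge\eta^jv(1)$. Thus $a$ is positive everywhere or identically zero, and the same holds for $b$. At least one is positive, so by (c) both are.
\end{proof}

We next produce a new velocity by integrating a velocity along its own flow. Suppose $v$ is proper, and $a/b$ and $b/a$ are bounded almost everywhere. Let $\Theta v$ be the function whose sides are
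\[
g\mapsto\int_0^g\frac{a(r)}{b(r)}\,dr
\qquad\text{and}\qquad
g\mapsto\int_0^g\frac{b(r)}{a(r)}\,dr .
\]

\begin{lemma}\label{lem:theta}
For every such $v$, the function $\Theta v$ is a proper velocity.
\end{lemma}
\begin{proof}
If $\phi_k/\eps_k\to v$, then $\phi_k(\pi_t(g))/\eps_k\to v(\pi_t(g))$ whenever $\pi_t(g)$ is zero or a continuity point of $v$. This excludes only countably many $g$. So $v\circ\pi_t\in\V$ by Lemma \ref{lem:vel}(b). The substitution $r=|\pi_t(g)|$ gives
\[
(\Theta v)(g)=\int_0^\infty v(\pi_t(g))\,dt .
\]
The integrand is monotone in $t$, so $\Theta v$ is the pointwise limit of the sums $k^{-1}\sum_{j=1}^{k^2}v\circ\pi_{j/k}$. These lie in $\V$ by Lemma \ref{lem:vel}(a).
\end{proof}

\begin{lemma}\label{lem:fix}
For a suitable $D$, there is a proper velocity $v$ with $\Theta v=v$.
\end{lemma}
\begin{proof}
{\em Case 1.} There are $C\ge1$ and $D\in(0,1]$ such that, for all $\phi\in\B$ and $0<g<D$,
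\[
\phi(g)\le C|\phi(-g)|\quad\text{and}\quad|\phi(-g)|\le C\phi(g).
\]
Use this $D$. Every proper velocity then has $1/C\le a/b\le C$ almost everywhere. Let $\K$ be the set of velocities all of whose difference quotients lie in $[1/C,C]$. It is convex by Lemma \ref{lem:vel}(a), and it is compact in the uniform norm. By Lemma \ref{lem:theta}, $\Theta$ maps every proper velocity into $\K$. In particular, $\K$ is nonempty by Lemma \ref{lem:vel}(d). The map $\Theta:\K\to\K$ is continuous by dominated convergence. Schauder's theorem says that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point, which settles this case.

{\em Case 2.} There are no such constants. Use $D=1$. Up to exchanging the two signs, for infinitely many $k$ there are $\phi_k\in\B$ and $0<h_k<1/k$ with
\[
\phi_k(h_k)>k^2|\phi_k(-h_k)| .
\]
Put $n_k=\lceil kh_k/\phi_k(h_k)\rceil\le2kh_k/\phi_k(h_k)$ and $\chi_k=\bar\phi_k^{\,n_k}$. One application of $\bar\phi_k$ lowers a point of $[0,h_k]$ by at most $|\phi_k(-h_k)|$. It raises a point below $-h_k$ by at least $\phi_k(h_k)$. Therefore
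\[
\chi_k(h_k)\ge(1-2/k)h_k,\qquad \chi_k(-kh_k)\ge-h_k .
\]
Along a subsequence, $g\mapsto\chi_k(h_kg)/h_k$ converges locally uniformly to a nondecreasing $1$-Lipschitz function $\chi$ with $\chi(0)=0$, $\chi(1)=1$ and $\chi\ge-1$. Since $g-\chi(g)$ is nondecreasing, the fixed points of $\chi$ form an interval from $-\beta$ to $\alpha$, where $0\le\beta\le1\le\alpha\le\infty$. The iterates $\chi^j$ converge to $\kappa(g)=\max(-\beta,\min(g,\alpha))$.

Take a proper velocity $v$ and $L>0$. By Lemma \ref{lem:vel}(a), there are $\sigma_k\in\B$ with $\sigma_k/h_k\to Lv$. Then $(\chi_k^j\circ\sigma_k)/h_k\to\chi^j(Lv)$ for each $j$. Letting $j\to\infty$ shows that $\kappa(Lv)\in\V$.

Now let $L\to\infty$. If $\alpha=\infty$, then $\kappa(Lv)/L\to\max(v,0)$, contrary to Lemma \ref{lem:vel}(c). So $\alpha$ is finite, and $\kappa(Lv)$ tends to a velocity with constant sides $\alpha$ and $\beta$. By Lemma \ref{lem:vel}(c), $\beta>0$. Put $\rho=\alpha/\beta\ge1$. Applying $\Theta$ gives the sides $\rho g$ and $g/\rho$, and every further application squares $\rho$. If $\rho>1$, these velocities, suitably scaled, converge to $\max(g,0)$, which is again impossible. Hence $\rho=1$. The identity function is then a velocity, and $\Theta$ fixes it.
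\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $v$ be given by Lemma \ref{lem:fix}. Its sides are continuous and positive, tend to $0$ at $0$, and satisfy $a'=a/b$ and $b'=b/a$. Hence
\[
\Bigl(\frac1b-\frac1a\Bigr)'=-\frac1{ab}+\frac1{ab}=0 ,
\]
so $1/b-1/a$ is a real constant $\lambda$. This gives $a'=1+\lambda a$ and $b'=1-\lambda b$. Therefore $v(g)=(e^{\lambda g}-1)/\lambda$ on $I$, or $v(g)=g$ if $\lambda=0$. Along the flow $\dot g=v(-g)$, the derivative of $v(g)$ is $e^{\lambda g}v(-g)=-v(g)$. So $v(\pi_{\ln2}(g))=v(g)/2$, which says that $\pi_{\ln2}(g)=E_\lambda(0,g)$. By Lemma \ref{lem:vel}(b) and Lemma \ref{lem:chain}(b), $E_\lambda\in\M$.
\end{proof}

\section{Detecting Approximate Solutions}
\label{sec:alg}
We now turn Theorem \ref{thm:main} into a complexity dichotomy. An algorithm needs some access to the relations. We call $\Gamma$ {\em effective} if it is finite and each $R\in\Gamma$ has the following test. Given an integer $K$ and a point $p$ whose coordinates are multiples of $1/K$, the test accepts if $p$ is within $1/K$ of $R$, and rejects if $p$ is farther than $2/K$ from $R$. It runs in time polynomial in $K$ and $\max_ip_i$. For example, every finite set of closed semialgebraic relations with rational coefficients is effective.

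\begin{definition}[The problem $\mathit{Diff}(\Gamma)$]
The input consists of positive integers $N$ and $T$ in unary, and a system whose variables range over $[0,T]$ and whose constants are multiples of $1/N$. The answer must be yes if the system has a solution, and no if it has no $1/N$-solution.
\end{definition}

\begin{figure}[htb]
{\small
\fbox{\begin{minipage}{0.94\columnwidth}
$K:=2N$; \ $A:=\{0,1/K,2/K,\ldots,T\}$;\\[2pt]
{\bf for} every constraint $c$, list a set $R_c$ of tuples over $A$:\\
\hspace*{1em}for a difference constraint, the tuples that satisfy it;\\
\hspace*{1em}for a $\Gamma$-constraint, the tuples that its test accepts;\\[2pt]
use linear programming to look for probability distributions\\
\hspace*{1em}$\mu_x$ on $A$ for every variable $x$, and\\
\hspace*{1em}$\nu_c$ on $R_c$ for every constraint $c$,\\
\hspace*{1em}such that the marginal of $\nu_c$ in any position\\
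\hspace*{1em}occupied by $x$ equals $\mu_x$;\\[2pt]
{\bf return} yes iff such distributions exist;
\end{minipage}}}
\caption{Algorithm for $\mathit{Diff}(\Gamma)$ when some $E_\lambda$ preserves $\Gamma$. It does not need to know $\lambda$.\label{fig:lp}}
\end{figure}

The algorithm in Fig. \ref{fig:lp} is the basic linear programming relaxation. Rounding it with symmetric operations is a standard technique \cite{kun}.

\begin{theorem}\label{thm:diff}
Let $\Gamma$ be an effective language of closed relations. If $\med$ or some $E_\lambda$ preserves $\Gamma$, then $\mathit{Diff}(\Gamma)$ is solvable in polynomial time. Otherwise it is NP-hard, even for constant $N$ and $T$. The hardness holds without effectiveness.
\end{theorem}
\begin{proof}
Let $A$ and $R_c$ be as in Fig. \ref{fig:lp}. Rounding a solution down to the grid $A$ preserves the difference constraints, so it puts the tuple of every constraint $c$ in $R_c$. In the other direction, every tuple listed for a relation $R$ is within $1/N$ of $R$. Since means are $1$-Lipschitz, the same is true of any vector obtained from listed tuples by a mean in $\M$.

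Suppose $E_\lambda\in\M$. A rounded solution gives a feasible point of the linear program. Conversely, take a feasible point. For real $\lambda\ne0$, assign to $x$ the value
\[
\frac1\lambda\ln\sum_{s\in A}\mu_x(s)e^{\lambda s}.
\]
For $\lambda=0$ use the expectation of $\mu_x$. For $\lambda=-\infty$ or $\infty$ use the least or the greatest point of its support. The tuple of a constraint $c$ is then the corresponding mean of the tuples in $R_c$, with weights $\nu_c$. This weighted mean is in $\M$, since it is a limit of compositions of $E_\lambda$. So we have a $1/N$-solution.

Suppose $\med\in\M$. Replace each $R_c$ by its closure under $\med$. This takes polynomial time because the arities are fixed. Encode each variable $x$ by the bits $[x\ge s]$ for $s\in A$. The median becomes the bitwise majority, and a Boolean relation preserved by majority is defined by the clauses of length at most two that it satisfies \cite{schaefer}. Hence 2-SAT decides whether some point of the grid meets all the sets $R_c$. A rounded solution is such a point, and every such point is a $1/N$-solution.

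In the remaining case, Theorem \ref{thm:main} gives a gadget. We reduce from the NP-complete problem of setting Boolean variables so that each given triple contains exactly one true variable \cite{schaefer}. Take one real variable for each Boolean variable, and attach a copy of the gadget to each triple. Let $T$ exceed the bounds of the gadget, and let $N\ge1/\eps$ be a common denominator of its constants. A valid Boolean assignment gives a solution, with $\delta$ for true and $0$ for false. From a $1/N$-solution we get a valid assignment by making the variables above $\delta/2$ true.
\end{proof}

{\bf Remark.} In the hard instances, the constraints preserved by $\min$ can always be satisfied simultaneously. It suffices to use, in every copy of the gadget, the componentwise minimum of its three solutions. This gives the value $0$ to all shared variables.

\section{Constrained Stable Matching Problem}
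\label{sec:smp}
The {\em regret} of a man is the position of his partner in his list. Let $\Gamma$ be a finite set of relations on the positive integers, with membership decidable in time polynomial in the entries. The input of $\mathit{Marriage}(\Gamma)$ is a stable marriage instance with strict complete lists, together with $\Gamma$-constraints on the regrets of the men. The question is whether some stable matching satisfies all of them exactly.

We first show that preference lists alone can express difference constraints. Irving and Leather \cite{irving} realize every finite poset as a rotation poset. We need a variant of their construction that also prescribes the regrets.

\begin{lemma}\label{lem:realize}
Let $L\subseteq\{1,\ldots,T\}^n$ be a nonempty set defined by difference constraints. In time polynomial in $T$ and the size of the constraints, one can build a stable marriage instance with $n$ designated men whose regret vectors over all stable matchings form exactly $L$.
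\end{lemma}
\begin{proof}
Take the conditions $x_i\ge r$ that are not constant on $L$, and identify those that are equivalent on $L$. Order them so that each condition lies above those it implies. The resulting poset $\Pi$ can be computed by shortest paths. Since $L$ is a sublattice, its vectors correspond to the order ideals of $\Pi$. Each coordinate $i$ gives a {\em designated} chain of $\Pi$, say of length $s\ge0$, and values $r_0<\cdots<r_s$. We have $x_i=r_p$ when the ideal contains $p$ elements of this chain. Add a two-element chain for every comparable pair in $\Pi$. For each $\rho\in\Pi$, arrange the chains through $\rho$ in a cycle.

For a chain $c=(\rho_1<\cdots<\rho_s)$, create a man $c$ and women $w_{c,0},\ldots,w_{c,s}$, whom he ranks in this order. For $1\le j\le s$, create a man $h_{c,j}$, called a {\em helper} of $\rho_j$. His first choice is $w_{c,j}$. His second choice is $w_{c',j'-1}$, where $c'$ follows $c$ in the cycle of $\rho_j$, and $\rho_j$ is element number $j'$ of $c'$. The woman $w_{c,j}$ ranks first the helper whose second choice she is (if $j<s$), then $c$, and then $h_{c,j}$ (if $j\ge1$). Add $T$ couples who rank each other first. Insert their women into the lists of the designated men so that $w_{c,p}$ has position $r_p$. Complete all lists arbitrarily at the end.

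Given an ideal $J$, match each $c$ to $w_{c,p}$ with $p=|J\cap c|$. Give the helpers of $\rho$ their second choices if $\rho\in J$, and their first choices otherwise. With the added couples, this is a perfect matching. It is stable, because every woman whom a man prefers to his partner holds someone she likes better. For $J=\Pi$, every woman has her first choice, so this stable matching is the worst one for every man. Hence no stable matching uses the arbitrary ends of the lists.

Conversely, take a stable matching. Say that $c$ {\em passes} $\rho_j$ if he is matched to $w_{c,p}$ with $p\ge j$. We claim that for each $\rho$, either all its chains pass it and all its helpers have their second choices, or none of them do. We use downward induction on $\Pi$. If $c'$ passes $\rho$, then by stability the woman $w_{c',j'-1}$ holds her first choice. So the helper $h_{c,j}$ of the preceding chain has his second choice. If $h_{c,j}$ has his second choice, then $w_{c,j}$ holds either $c$ or a helper of $\rho_{j+1}$ at his second choice. In the latter case $c$ passes $\rho_{j+1}$ by induction. In both cases $c$ passes $\rho_j$. Going around the cycle proves the claim. The two-element chains show that the passed elements form an ideal.
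\end{proof}

\begin{theorem}
Let $\Gamma$ be as above. If one of $\min$, $\max$ and $\med$ preserves $\Gamma$, then $\mathit{Marriage}(\Gamma)$ is solvable in polynomial time. Otherwise it is NP-complete.
\end{theorem}
\begin{proof}
The regret vectors of the stable matchings of $n$ men form a sublattice of $\{1,\ldots,n\}^n$ \cite{gusfield}. A sublattice is preserved by $\med$, so it is defined by its projections on pairs of coordinates. These can be computed by forcing two pairs at a time \cite{garg}, and they are preserved by $\min$, $\max$ and $\med$. Run the algorithms of Theorem \ref{thm:diff} on the grid $\{1,\ldots,n\}$, listing these projections and the $\Gamma$-constraints exactly. The three means stay on the grid, so the answer is exact.

Otherwise, let $\Gamma'=\Gamma\cup\{\ZZ_{\ge1}\}$. No $E_\lambda$ with real $\lambda$ preserves $\ZZ_{\ge1}$, so Theorem \ref{thm:diff} gives hard systems over $\Gamma'$. Their exact satisfiability is also NP-hard. Consider the variables that occur in $\Gamma'$-constraints. Let $L$ be the set of assignments of positive integers to them that extend to solutions of the difference constraints. Eliminating the other variables by shortest paths shows that $L$ is defined by difference constraints. It is nonempty by the remark after Theorem \ref{thm:diff}. Apply Lemma \ref{lem:realize}, and impose the $\Gamma$-constraints on the designated men. Membership in NP is clear.
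\end{proof}

\section{Constrained Single Source Shortest Path}
\label{sec:sp}
Following \cite{garg}, a cost vector $G\in[0,T]^n$ is {\em feasible for paths} if every vertex $j$ other than the source has an incoming edge $(i,j)$ with $G[j]\ge G[i]+w[i,j]$. Weights are positive, except that we allow weight zero on edges leaving the source. They are multiples of $1/N$ and at most $T$.

The problem $\mathit{Path}(\Gamma)$ is $\mathit{Diff}(\Gamma)$ on the variables $G[j]$, where solutions and $1/N$-solutions must also be feasible for paths. Difference constraints are thus allowed in the input, as in the examples of \cite{garg}.

\begin{theorem}\label{thm:path}
Let $\Gamma$ be an effective language of closed relations. If all its relations are lattice-linear, then $\mathit{Path}(\Gamma)$ is solvable in polynomial time. Otherwise it is NP-hard.
\end{theorem}
\begin{proof}
With auxiliary variables in $[0,2T]$, feasibility for paths is expressed by difference constraints and constraints $z\ge\min(x,y)$. The latter are preserved by $\min$ and by rounding down. So, for $\lambda=-\infty$, the algorithm in Fig. \ref{fig:lp} can list them exactly, as it does difference constraints.

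For hardness, let $P$ be the relation $z\ge\min(x,y)+1$. It contains $(0,1,1)$, $(1,0,1)$ and $(1,1,2)$. The median of these points is not in $P$, and neither is $E_\lambda$ of the first two for any $\lambda>-\infty$. Thus, if $\min$ does not preserve $\Gamma$, then $\mathit{Diff}(\Gamma\cup\{P\})$ is NP-hard. Given an instance, fix the cost of a source at $0$. Make each variable a vertex, with an edge of weight zero from the source. Replace each constraint $P(x,y,z)$ by a new vertex $z'$, edges of weight $1$ from $x$ and $y$ to $z'$, and the constraint $G[z']=G[z]$. Solutions carry over to the new instance, and its $1/N$-solutions restrict to $1/N$-solutions of the old one.
\end{proof}

\section{Constrained Market Clearing Price}
\label{sec:price}
There are $n$ items and $n$ bidders, and bidder $b$ values item $i$ at $v_{b,i}\in[0,T]$. A price vector $G\in[0,T]^n$ is {\em market clearing} if some perfect matching gives every bidder $b$ an item that maximizes $v_{b,i}-G[i]$.

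The input of $\mathit{Price}(\Gamma)$ consists of $N$ and $T$ in unary, valuations that are multiples of $1/N$, and $\Gamma$-constraints on the prices. It contains no difference constraints. The answer must be yes if some market clearing vector satisfies all the constraints. It must be no if no market clearing vector satisfies all of them within $1/N$.

\begin{theorem}\label{thm:price}
Let $\Gamma$ be an effective language of closed relations. If $\med$ or some $E_\lambda$ with $\lambda\in[-\infty,\infty]$ preserves $\Gamma$, then $\mathit{Price}(\Gamma)$ is solvable in polynomial time. Otherwise it is NP-hard, even for constant $N$ and $T$.
\end{theorem}
\begin{proof}
The total payoff of a perfect matching is its total value minus the sum of all prices. Hence a matching that clears the market has maximum value, and every matching $\mu$ of maximum value clears the market at all clearing prices \cite{shapley}. So $G$ is market clearing iff
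\[
G[\mu(b)]-G[i]\le v_{b,\mu(b)}-v_{b,i}\quad\text{for all } b,i .
\]
This reduces $\mathit{Price}(\Gamma)$ to $\mathit{Diff}(\Gamma)$.

Conversely, take a hard instance from Theorem \ref{thm:diff}. Add two variables, fixed at $0$ and at $T$. Let $S$ be the solution set of the difference constraints. It is nonempty by the remark after that theorem. Create a bidder and an item for each variable, and put
\[
c_{b,i}=\max_{x\in S}(x_b-x_i),\qquad v_{b,i}=\max_{x\in S}x_b-c_{b,i}.
\]
The valuations can be computed by shortest paths. They are multiples of $1/N$ and lie in $[0,T]$. Item $b$ is optimal for bidder $b$ iff $G[b]-G[i]\le c_{b,i}$ for all $i$. Every point of $S$ satisfies these inequalities, so the identity matching has maximum value. The inequalities therefore describe the clearing prices. They force the two added prices to be $0$ and $T$, and they then imply all the original difference constraints. Thus the set of clearing prices is exactly $S$.
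\end{proof}

\section{Computing Exact Solutions}
\label{sec:exact}
We now consider the {\em exact} versions of the price and path problems, in which no error is allowed and numbers are written in binary. Call a relation {\em piecewise linear} if it is a finite union of closed rational polyhedra. For such relations only four classes remain.

\begin{corollary}
Let $\Gamma$ be a finite set of piecewise linear relations. Suppose that they are not all convex, and that none of $\min$, $\max$ and $\med$ preserves $\Gamma$. Then $\mathit{Price}(\Gamma)$ and its exact version are NP-hard.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:price}, it suffices to show that a piecewise linear $R$ preserved by $E_\lambda$, with $\lambda$ real, is convex. Near any of its points $r$, the set $R$ coincides with $r+C$ for a closed cone $C$. For $p,q\in C$ and small $t>0$, the vector $(E_\lambda(r+tp,r+tq)-r)/t$ lies in $C$. It tends to $(p+q)/2$, so $C$ is convex. Thus $R$ is closed, connected and locally convex. By the Tietze--Nakajima theorem \cite{tietze}, such a set is convex.
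\end{proof}

The convex case can be solved exactly by linear programming, and the median case by the algorithm of \cite{median}. The lattice-linear case is different. Our proof carries each value together with its complement, as in Berkowitz's simulation of negation for slice functions \cite{berkowitz}.

\begin{theorem}\label{thm:exact}
The exact price problem is NP-complete for the three lattice-linear relations
\[
z\ge\min(x,y),\qquad z\ge(x+y)/2,\qquad z\ge2x .
\]
The exact path problem, with difference constraints, is NP-complete for the last two.
\end{theorem}
\begin{proof}
For membership in NP, guess where each minimum is attained and solve a linear program.

Take a formula in conjunctive normal form with $n$ variables. For $x\in[0,1]$, put $F_1=x$ and $F_{i+1}=2\min(F_i,1-F_i)$. Let $\Phi(x)$ be the value of the formula when its literals are read as $F_i$ and $1-F_i$, disjunction as $\max$, and conjunction as $\min$. If $\Phi(x)>1/2$, then making variable $i$ true iff $F_i>1/2$ satisfies the formula. Conversely, take a satisfying assignment. Let $F_n$ be $3/4$ if variable $n$ is true and $1/4$ otherwise. Going backwards, let $F_i$ be $1-F_{i+1}/2$ if variable $i$ is true and $F_{i+1}/2$ otherwise. Each $F_i$ is on the correct side of $1/2$, at distance at least $2^{-n-1}$. So the formula is satisfiable iff $1-\Phi(x)\le\gamma$ for some $x$, where $\gamma=1/2-2^{-n-1}$.

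We compute $\Phi$ with monotone gates only. Represent a function $F$ with values in $[0,1]$ {\em at level $k$} by the pair
\[
F^+=x+2^{-k}F,\qquad F^-=x+2^{-k}(1-F).
\]
At level $0$, the pair for $F_1$ is $(2x,1)$. If $(F^+,F^-)$ represents $F_i$ at level $k$, then
\[
\bigl(\min(F^+,F^-),\ \max(F^+,F^-)-2^{-k-1}\bigr)
\]
represents $F_{i+1}$ at level $k+1$. Averaging both entries with $x$ raises the level by one. Exchanging the entries represents $1-F$. At a common level, $\min(F,H)$ is represented by $(\min(F^+,H^+),\max(F^-,H^-))$, and dually for $\max$. This gives a circuit of polynomial size for $\Phi^-$ at level $n$, with all values in $[0,2]$.

Take a variable for $x\in[0,1]$ and one for each gate, with $T=3$. Require each gate variable to be at least the gate's function of its input variables. These are difference constraints or use the three relations. Finally, require the output variable to be at most $x+2^{-n}\gamma$. The true gate values satisfy the gate constraints, and by monotonicity every solution dominates them. Hence the system is satisfiable iff the formula is.

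The construction in Theorem \ref{thm:price} turns this system into a market. (If its difference constraints alone are unsatisfiable, output a fixed negative instance.) For paths, express $z\ge\min(x,y)$ by $P(x,y,z')$ and $z'=z+1$, and use the construction in Theorem \ref{thm:path}.
\end{proof}

We note that Bodirsky and Mamino \cite{tropical} place translation-invariant semilinear constraints preserved by $\max$ in $\mathrm{NP}\cap\mathrm{coNP}$, and leave this open without translation invariance. After a change of sign, Theorem \ref{thm:exact} shows that their bound does not extend unless $\mathrm{NP}=\mathrm{coNP}$.

\section{Conclusions and Future Work}
\label{sec:conc}
We have classified the effective languages of closed constraints on market clearing prices, when the range and the accuracy are given in unary. Unless $\mathrm{P}=\mathrm{NP}$, the tractable ones are those preserved by the median or by an exponential mean. For shortest paths with difference constraints, they are exactly the lattice-linear ones. For exact constraints on regrets in stable matchings, they are those preserved by meet, join or median.

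Several questions remain. What is the classification when relations need not be closed? Which piecewise linear lattice-linear languages can be solved exactly in polynomial time? Is there a similar list for sums of cost functions in place of constraints?

\end{document}
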